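# The Price of Continuous Spike Times: Worst-Case Hardness of Training a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klos and Memmesheimer showed that the spike times of quadratic integrate-and-fire neurons depend continuously on the weights, which permits non-disruptive gradient descent. Leaky integrate-and-fire neurons lack this property, but fitting one to target spike times is a convex problem. We show that under weak assumptions the two advantages exclude each other. Consider any causal neuron model that sums simultaneous inputs of either sign, meets a mild responsiveness condition and has a continuous first spike time. Fitting the weights of a single such neuron is NP-hard, even approximately and even if a perfect fit exists. For one-dimensional integrate-and-fire neurons with a smooth nonlinearity that drives the voltage to infinity, larger learners do not help. Assuming local pseudorandom generators with polynomial stretch, no polynomial-time algorithm learns, for all weights and input distributions, to predict whether such a neuron spikes, even from noise-free spike trains.

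---

***Introduction.*** Spike-based gradient descent trains a network by differentiating its spike times with respect to its parameters [1,2]. In leaky integrate-and-fire neurons (LIFs), a tiny parameter change can create or destroy a spike in the middle of a trial, and the gradient gives no warning. Klos and Memmesheimer removed this difficulty by changing the neuron model [3]. In quadratic integrate-and-fire neurons (QIFs), spike times move continuously and enter or leave only through the trial end. Later experiments found that QIF networks have less fragmented loss landscapes than LIF networks and train better [4].

The LIF has an advantage of its own. Once its output spike times are prescribed, its voltage is affine in the weights. The weights that produce these spikes thus form a convex set, and perceptron-type algorithms find them [5]. With infinitesimally short input currents, the problem is a linear program. It is natural to seek a convergence guarantee of this kind for the scheme of Ref. [3], perhaps with a better optimizer, better pseudospikes or another of the continuous neuron models proposed there.

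Known lower bounds do not exclude this. The hardness results of Refs. [6,7] for single spiking neurons concern learnable delays and binary outputs. A non-spiking neuron with an invertible activation function can have many local minima [8], but finding a perfect fit only requires solving linear equations. The cryptographic hardness result for a single periodic neuron requires label noise [9].

Here we show that continuity itself is the obstacle. Together with three elementary properties, it makes training the weights of one neuron NP-hard, whatever the neuron's equations are. For the QIF and its relatives we further obtain lower bounds for learners of any architecture.

***Neuron model and task.*** A neuron receives spikes from $N$ input neurons through weights $w\in\mathbb R^N$. Each trial starts from the same state and lasts until $T$. We write $t_{\rm sp}$ for the time of the first output spike and set $t_{\rm sp}=T$ if there is none. A *task* consists of $m$ trials, each with an input pattern and a target time. Its loss is

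$$L(w)=\frac1m\sum_{j=1}^m\big(t_{{\rm sp},j}(w)-t_j^{\rm tar}\big)^2 .$$

The task is *solvable* if $L(w)=0$ for some $w$.

We do not assume any dynamical equations. We only require that there are two times $0\le s_1<s_2<T$ such that the response to inputs at these times has the following properties.

1. **Summation.** The spike time is a function $t_{\rm sp}(a,b)$ of the total weights $a$ and $b$ that arrive at $s_1$ and $s_2$.
2. **Causality.** If $t_{\rm sp}(a,b)<s_2$, then $t_{\rm sp}(a,b')=t_{\rm sp}(a,b)$ for all $b'$.
3. **Responsiveness.** The function $f(a)=t_{\rm sp}(a,0)$ is nonincreasing, $f(0)\ge s_2$, and $f(a)<s_2$ for some $a$. For some other $a$, $t_{\rm sp}(a,b)$ depends on $b$.
4. **Continuity.** The function $t_{\rm sp}$ is continuous on $\mathbb R^2$.

LIFs and QIFs have properties 1–3 if $s_1=0$ and $s_2$ precedes any spontaneous spike. Indeed, stronger input raises the voltage, and very strong input triggers a spike almost at once. Property 4 is established for QIFs in Ref. [3].

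***Hardness from continuity.*** Our main result applies to each such model.

**Theorem 1.** *For every neuron model with properties 1–4 there is an $\varepsilon_0>0$ such that it is NP-hard to distinguish solvable tasks from tasks with $L(w)\ge\varepsilon_0$ for all $w$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm reaches $L<\varepsilon_0$ on all solvable tasks. This holds already for tasks with input times $s_1,s_2$, two fixed target times and at most three input spikes per trial.*

The mechanism is geometric. Fix a target time after $s_2$ and consider the pairs $(a,b)$ that attain it. By continuity, this set separates the inputs that cause an earlier spike from those that cause a later one. A convex set that separates the plane is a line or a strip. By causality, the set avoids all large $a$, for which the neuron fires before $s_2$. A line or strip would thus be parallel to the $b$-axis, and the second input could never move the spike across the target. The set must therefore bend. The LIF escapes because its spike time can jump over the target.

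In Supplemental Material Sec. I we use the bend to force a weight to be binary, and then encode Boolean satisfiability. The passage from nonconvexity to hardness follows an idea of Bodirsky, Jonsson and von Oertzen [10]. They add to linear programming a semi-algebraic constraint whose nonconvexity is witnessed by rational points. Our constraint comes from an arbitrary continuous function, inequalities are not available from the outset, and the reduction has to tolerate errors.

None of the four properties can be omitted. For each, Sec. III gives a model that lacks only this property and is trained by linear programming.

***An explicit example.*** The neuron used for the MNIST task in Ref. [3] obeys $\dot U=U^2+1$ with $U(0)=0$, where $U=V-1/2$ and time is measured in membrane time constants. An input adds its weight to $U$. Let $T\ge2$.

Take two inputs with weights $x$ and $y$, and two trials with target $\pi/2$. In the first, both inputs spike at time $0$, which demands $x+y=0$. In the second they spike at $0$ and $\pi/4$, which demands

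$$\frac{1+x}{1-x}+y=1 .$$

The only solutions are $(x,y)=(0,0)$ and $(-1,1)$, so $y$ is a bit. A trial in which three such bits arrive at time $0$, with target $\pi/4$, demands that exactly one of them is $1$. This encodes the NP-complete problem positive one-in-three satisfiability [11]. The encoding survives timing errors of $1/50$ of the membrane time constant (Sec. I G).

***Pseudospikes and gradient descent.*** Pseudospikes assign a time beyond $T$ to a missing spike, so that the gradient can activate a silent neuron [3]. Theorem 1 covers algorithms that use them. For gradient flow we also obtain a statement that needs no complexity assumption.

**Corollary.** *Assume properties 1–4. In the loss, replace $t_{\rm sp}(a,b)$ by any continuously differentiable function that agrees with it where $t_{\rm sp}<T$ and is at least $T$ elsewhere. There are $c>0$ and solvable tasks with arbitrarily large $N$ on which gradient flow from independent standard Gaussian weights keeps $L\ge c$ at all times, with probability at least $1-e^{-cN}$.*

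***Learning with arbitrary predictors.*** A hard fitting problem can sometimes be avoided by training a larger model. To address this, we consider neurons that obey

$$\dot V=F(V)+I(t),\qquad \lim_{V\to\infty}F(V)=\infty,\qquad \int^{\infty}\frac{dV}{F(V)}<\infty , \tag{1}$$

where $F$ is infinitely differentiable and bounded below. The neuron spikes when $V$ reaches $+\infty$. It is then reset to a fixed finite value, or to $-\infty$ if it returns from there in finite time. The QIF and the exponential integrate-and-fire neuron are examples.

The input is a *weighted spike train* $\mu(t)=\sum_jw_j\delta(t-t_j)$ with finitely many terms. The coupling is either infinitesimally short, $I=\mu$, or extended, $\dot I=-I/\tau_{\rm s}+\mu$. Trials start with a fixed finite voltage and zero current.

Such a neuron can evaluate any Boolean function and reveal nothing about its argument except the value.

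**Theorem 2.** *Fix a neuron (1) with either coupling, a duration $T>0$ and a function $P:\{\pm1\}^k\to\{0,1\}$. There are weighted spike trains $\mu_0,\dots,\mu_k$ and a time $t_*<T/2$ such that the input $\mu_0+\sum_{i=1}^kz_i\mu_i$ evokes exactly one spike, at $t_*$, if $P(z)=1$, and no spike if $P(z)=0$. The input times and $t_*$ can be taken from any prescribed dense subset of $(0,T)$.*

It is essential that $t_*$ does not depend on $z$, since an exact spike time could otherwise disclose the weights. Ref. [12] faces a similar difficulty for noise-free ReLU networks.

Now let a teacher neuron with unknown weights receive independent input patterns from some distribution. A learner sees the patterns and the complete, exact output spike trains. It must predict whether the teacher spikes on a new pattern, and may do so by any means. We use the following assumption of Daniely and Vardi [13], which concerns Goldreich's generator [14].

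*Local pseudorandom generator assumption.* For every $s>1$ there are $k$ and $P:\{\pm1\}^k\to\{0,1\}$ with the following property. Draw $\beta\in\{\pm1\}^n$ and $n^s$ ordered $k$-tuples $(l_1,\dots,l_k)$ of distinct indices, uniformly and independently. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(\beta_{l_1},\dots,\beta_{l_k})$ from independent fair bits with advantage above $1/3$.

We also consider statistical queries [15]. A query of tolerance $\xi$ returns the mean of a $[-1,1]$-valued function of the input pattern and the output train, up to an arbitrary error of at most $\xi$. This models gradient descent with bounded, approximately evaluated population gradients.

**Theorem 3.** *Fix a neuron (1) with either coupling and a duration $T>0$.*

*(a) Under the local pseudorandom generator assumption, for no $\gamma>0$ does a learner with running time polynomial in $N$ predict correctly with probability at least $1/2+\gamma$ for all teachers and input distributions. This holds even if the prefactor of the polynomial depends arbitrarily on the largest weight magnitude, the number of input spikes per trial and the set of spike times used.*

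*(b) Unconditionally, for all $k$ and $n$ there are an input distribution and a random teacher with $N=O_k(n)$ inputs with the following property. For any learner that makes $Q$ statistical queries of tolerance $\xi$, there are valid answers under which its accuracy exceeds $(1+\xi)/2$ with probability at most $(Q+1)/(\xi^2n^k)$.*

In contrast, a LIF teacher with infinitesimally short coupling is learnable in polynomial time for every input distribution, including the times of all its spikes (Sec. III).

***Discussion.*** We have shown that the non-disruptive spiking of Ref. [3] cannot be combined with a general guarantee of efficient training, unless $\mathrm P=\mathrm{NP}$ or one gives up summation, causality or responsiveness. Additional state variables and smoother synapses do not help, because Theorem 1 does not refer to the dynamics. One real escape is to give up inhibition. A non-leaky neuron with nonnegative weights is both continuous and easy to fit (Sec. III).

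All our bounds concern the worst case. The constants in Theorem 1 and its corollary depend on the model and may be small, and the weights in Theorem 2 are finely tuned. The results are thus compatible with the good performance of QIF networks on benchmarks [3,4]. They show that a proof of efficient learning for these models has to restrict the inputs, the targets or the weights.

---

# Supplemental Material

## I. Hardness for neurons with continuous spike times

### A. Proof overview

Section I B selects two target times and describes the inputs that attain them. Section I C builds trials that impose linear equations and approximate bounds on the weights. Section I D combines these into a fixed task that makes one weight binary. Sections I E and I F deduce Theorem 1 and the corollary.

The fixed task is obtained by compactness. It is a finite object that depends only on the model, so it can be built into a polynomial-time reduction. Only four different times occur, so their encoding plays no role.

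We denote an input neuron and its weight by the same symbol. The *error* of a trial is $|t_{\rm sp}-t^{\rm tar}|$. A *vanishing sequence* for a task is a sequence of weight vectors, not necessarily bounded, along which all errors tend to zero.

### B. Geometry of the response

The function $f$ is continuous and nonincreasing, and it takes a whole interval of values below $s_2$. All but countably many of these have a single preimage. Choose such a value $t_0$. Its preimage is positive because $f(0)\ge s_2$, and we use it as the unit of weight. Monotonicity and causality give

$$f(1)=t_0,\qquad f(a_n)\to t_0\ \Rightarrow\ a_n\to1,\qquad t_{\rm sp}(a,b)\le t_0\ \text{ for } a\ge1. \tag{S1}$$

By responsiveness there are $a_1$, $b^-$, $b^+$ and $t_1$ with

$$t_{\rm sp}(a_1,b^-)<t_1<t_{\rm sp}(a_1,b^+). \tag{S2}$$

Causality implies $t_{\rm sp}(a_1,b^-)\ge s_2$. Hence $t_0<t_1<T$ and $a_1<1$. By continuity, we may take $a_1$ rational and find $\rho>0$ such that (S2) persists on $[a_1-\rho,a_1+\rho]$. Consider the closed set

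$$C=\{(a,b):t_{\rm sp}(a,b)=t_1\}.$$

It lies in the half-plane $a<1$. By the intermediate value theorem, its projection onto the $a$-axis contains $[a_1-\rho,a_1+\rho]$.

**Lemma 1.** *For every real $\nu\notin\{0,1\}$ there are $p,q\in C$ with $(1-\nu)p+\nu q\notin C$.*

*Proof.* Suppose that $C$ is convex. The point $(a_1,b^+)$ can then be strictly separated from $C$, so some line through this point misses $C$. By continuity, $t_{\rm sp}>t_1$ on the whole line. If it is the line $a=a_1$, it contains $(a_1,b^-)$, contrary to (S2). Otherwise it enters the region $a\ge1$, contrary to (S1).

Hence some segment with endpoints in $C$ contains a point outside $C$. Let $p$ and $q$ be the points of $C$ on the segment that are nearest to this point on either side. This pair works for all $0<\nu<1$.

For $\nu>1$, let $\alpha\le1$ be the supremum of the first coordinate on $C$. Choose $p\in C$ with $p_1<\alpha$. If $q\in C$ has $q_1$ close enough to $\alpha$, then $p_1+\nu(q_1-p_1)>\alpha$, as required. The case $\nu<0$ follows by exchanging $p$ and $q$. ∎

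### C. Imposing equations and bounds

*Equations.* Consider a trial in which up to three distinct inputs spike at $s_1$ and the target is $t_0$. By (S1), it is solved exactly when their weights sum to $1$. Along a vanishing sequence their sum tends to $1$. Such trials, with fresh auxiliary weights, provide the following operations.

- The trial $e=1$ provides a constant.
- The trial $x+\bar x+e=1$ provides $\bar x=-x$. Negating twice provides a copy of $x$.
- The trials $x+y+u=1$ and $u+v=1$ provide $v=x+y$.
- The trial $v+e=1$ imposes $v=0$.

After clearing denominators, finitely many such trials impose any given linear equation with rational coefficients. Whenever the equation holds, the auxiliary weights can be chosen to solve the trials. Along any vanishing sequence, the residual of the equation tends to zero.

*Bounds.* Let $\ell$ be a rational affine function of existing weights, and let $\kappa>0$ be rational. Introduce fresh weights $u_\pm,v_\pm$ and impose the equations $u_\pm=a_1\pm\kappa\ell$. For each sign, add a trial in which $u_\pm$ spikes at $s_1$, $v_\pm$ spikes at $s_2$ and the target is $t_1$. We call this a *$\kappa$-bound on $\ell$*. It has two properties:

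$$\text{it can be solved if }|\ell|\le\frac\rho\kappa,\qquad\text{and vanishing sequences obey }\limsup|\ell|\le\frac{1-a_1}\kappa. \tag{S3}$$

The first follows from the projection of $C$. The second holds because (S1) forces $u_\pm<1$ once the errors are below $t_1-t_0$.

### D. A binary weight

**Lemma 2.** *There are a task with a distinguished weight $\lambda$ and an $\varepsilon>0$ with the following properties. The task has a solution with $\lambda=0$ and a solution with $\lambda=1$. Whenever all errors are at most $\varepsilon$, the distance of $\lambda$ from $\{0,1\}$ is less than $1/10$.*

*Proof.* Start with a $\kappa_0$-bound on $\lambda$, where $\kappa_0\le\rho$. It admits $\lambda=0$ and $\lambda=1$, and it forces $\limsup|\lambda|\le\Lambda=(1-a_1)/\kappa_0$. It remains to exclude the compact set

$$E=\{\nu\in[-\Lambda,\Lambda]:\operatorname{dist}(\nu,\{0,1\})\ge1/10\}.$$

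Fix $\nu\in E$ and take $p,q$ from Lemma 1. We use the maximum norm on $\mathbb R^2$. Since $C$ is closed, there are $d>0$ and an open interval $O_\nu\ni\nu$ such that

$$\operatorname{dist}\big((1-\lambda)p+\lambda q,\ C\big)>2d\qquad\text{for }\lambda\in O_\nu. \tag{S4}$$

Choose a rational $\kappa>0$ with $(1-a_1)/\kappa\le d$. Then choose rational points $\hat p,\hat q$ within $\min\{\rho/\kappa,\ d/(2\Lambda+1)\}$ of $p,q$. Add fresh weights $x,y$ and a trial in which $x$ spikes at $s_1$, $y$ spikes at $s_2$ and the target is $t_1$. Impose $\kappa$-bounds on both components of

$$(x,y)-(1-\lambda)\hat p-\lambda\hat q .$$

By (S3), the new trials can be solved for $\lambda=0$ with $(x,y)=p$, and for $\lambda=1$ with $(x,y)=q$.

Suppose that $\lambda\to\lambda_*\in O_\nu\cap E$ along a vanishing sequence. By (S3), $(x,y)$ has a limit point within $d$ of $(1-\lambda_*)\hat p+\lambda_*\hat q$. This point is within $2d$ of $(1-\lambda_*)p+\lambda_*q$, and by continuity it lies in $C$. This contradicts (S4).

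Finitely many intervals $O_\nu$ cover $E$. Add the trials for each of them, sharing only the weight $\lambda$. The resulting task has both required solutions, and no vanishing sequence has a limit point of $\lambda$ in $E$. If no suitable $\varepsilon$ existed, some vanishing sequence would keep $\operatorname{dist}(\lambda,\{0,1\})\ge1/10$. The initial bound would then give a limit point in $E$, which is impossible. ∎

We call this task the *bit task*.

### E. Proof of Theorem 1

We use the following result of Feige [16]. Consider formulas in conjunctive normal form in which each clause contains three distinct variables and each variable occurs in five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

Given such a formula with $M$ clauses, take a separate bit task for each variable. Represent its two literals by $\lambda$ and $1-\lambda$. For each clause with literals $\ell_1,\ell_2,\ell_3$, take two further bit tasks with distinguished weights $\sigma,\sigma'$ and impose

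$$\ell_1+\ell_2+\ell_3=1+\sigma+\sigma', \tag{S5}$$

using auxiliary weights private to the clause. The task has $m\le c_0M$ trials for a constant $c_0$, each of the form stated in the theorem. It is solvable if the formula is satisfiable.

Equation (S5) has only eight sign patterns. By Sec. I C, we can therefore decrease $\varepsilon$, independently of the formula, so that errors of at most $\varepsilon$ in the trials imposing (S5) force its residual below $1/10$.

Now take any $w$ and round its distinguished weights to $\{0,1\}$. Suppose that all trials of a clause equation and of its five bit tasks have errors of at most $\varepsilon$. The residual of (S5) after rounding is then an integer of magnitude below $6/10$. It is thus zero, and the clause is satisfied.

Each trial is involved in at most five clauses. If the rounded assignment violates at least $\gamma_0M$ clauses, at least $\gamma_0M/5$ trials therefore have errors above $\varepsilon$, and

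$$L(w)\ge\varepsilon_0=\frac{\gamma_0\varepsilon^2}{5c_0}.$$

This proves the first claim. It also shows that weights with $L<\varepsilon_0$ round to an assignment that violates fewer than $\gamma_0M$ clauses, which can be checked in polynomial time. Any rounding threshold between $1/10$ and $9/10$ works, so we can choose one that is rational in the original weight units. This proves the second claim. ∎

### F. Proof of the corollary

Both target times are below $T$, so extending the spike time beyond $T$ can only increase errors. Form a *block* from $R$ repetitions of each trial of the bit task and one trial that imposes $\lambda=1$. The block is solvable. Let $H$ be its sum of squared errors.

At the solution of the bit task with $\lambda=0$, only the last trial contributes to $H$. Its contribution $D$ does not depend on $R$. Choose $R>(D+1)/\varepsilon^2$. The set

$$\Omega=\{H<D+1,\ \lambda<1/2\}$$

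is open and nonempty. By Lemma 2, $H>D+1$ wherever $\lambda=1/2$. A continuous path along which $H$ does not increase therefore cannot leave $\Omega$. In $\Omega$ we have $H\ge(f(1/2)-t_0)^2>0$.

Take $n$ blocks on disjoint inputs, so that $N$ and $m$ are proportional to $n$. Gradient flow decouples over the blocks and increases none of their losses. Each block starts in $\Omega$ independently with some probability $p_0>0$. By the Chernoff bound, at least $p_0n/2$ blocks do so with probability at least $1-e^{-p_0n/8}$. These blocks keep the mean loss above a positive constant. ∎

### G. Error tolerance of the explicit example

Without further input, a neuron in state $U$ spikes after time $\pi/2-\arctan U$. Suppose that all errors are at most $0.02$. The first trial gives $|x+y|\le0.021$. The second gives $x<1$ and $|(1+x)/(1-x)+y-1|\le0.041$. Hence

$$|g(x)|\le0.062,\qquad g(x)=\frac{x(1+x)}{1-x}.$$

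The function $g$ is convex for $x<1$. It exceeds $0.1$ at $-1.2$ and $0.2$, and it is below $-0.08$ at $-0.8$ and $-0.2$. Thus $x$ is within $0.2$ of $\{-1,0\}$, and $y$ is within $0.221$ of $\{0,1\}$. A clause trial gives $|y_1+y_2+y_3-1|\le0.041$. Since $3\cdot0.221+0.041<1$, the three rounded bits sum to exactly $1$.

## II. Neurons that spike by reaching infinite voltage

### A. Proof overview

We must steer $2^k$ copies of the neuron, one for each $z$, with only $k+1$ spike trains. We expand the voltage in weak inputs (Sec. II B) and construct pulses that each leave a single mixed derivative nonzero (Sec. II C). The implicit function theorem then collapses the $2^k$ voltages exactly onto two values, according to $P(z)$ (Sec. II D). A common input turns these values into a spike and silence (Sec. II E).

The pulses resemble the commutator maneuvers used to control ensembles of nonlinear systems [17]. Linearizing about a closed excursion is the idea of Coron's return method [18]. Our argument does not rely on results from these works.

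All input times below may be chosen freely in open intervals, with the weights adjusted to them. They can thus be taken from the prescribed dense set.

### B. Expansion around a common trajectory

The integral in (1) converges, so $F$ is not affine and $F''$ is nonzero on some open interval. We first use $\mu_0$ to bring the voltage into this interval early in the trial, without a spike and with no current left over.

For infinitesimally short coupling, one input suffices. For extended coupling, give an input of weight $A/h$ and cancel its current a time $h$ later. The delivered charge is bounded by $|A|$ and tends to $A$ as $h\to0$. Since $F$ is locally bounded, the voltage stays finite and changes by $A+o(1)$.

Let $v(t)$ be the subsequent free trajectory. There is an interval $J=[r_0,r]\subset(0,T/4)$ on which $v$ is finite and $F''(v(t))$ has a constant nonzero sign. The trains $\mu_1,\dots,\mu_k$ will lie in the interior of $J$.

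Let $V(t;x)$ be the voltage under the input $\mu_0+\sum_ix_i\mu_i$. For $x$ near $0$, it is finite on $J$ and smooth in $x$ and in the weights. For nonempty $S\subseteq\{1,\dots,k\}$, put $\partial_S=\prod_{i\in S}\partial/\partial x_i$ and $y_S(t)=\partial_SV(t;0)$. The chain rule gives

$$\dot y_S=F'(v)\,y_S+\sum_{\pi}F^{(|\pi|)}(v)\prod_{B\in\pi}y_B+I_S . \tag{S6}$$

Here $\pi$ runs over the partitions of $S$ into at least two blocks. The term $I_{\{i\}}$ is the current caused by $\mu_i$, and $I_S=0$ for $|S|\ge2$. The equation for $y_S$ is linear in $y_S$ and otherwise involves only proper subsets of $S$.

### C. Pulses

An *$S$-pulse* in a subinterval of $J$ is a choice of trains $\mu_i$, $i\in S$, inside this subinterval with the following effect. If all currents and all $y_B$ vanish at the start, then at the end $y_S\ne0$, while all currents and all other $y_B$ vanish.

Components with $B\not\subseteq S$ automatically stay zero. Moreover, if $i\in B$, each term in the equation for $y_B$ has exactly one factor that involves $i$. Multiplying one train $\mu_i$ of a pulse by $c\in\mathbb R$ therefore multiplies all $y_B$ with $i\in B$ by $c$ and leaves the others unchanged. We call this *scaling the pulse by $c$*.

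**Lemma 3.** *Every subinterval of $J$ contains an $S$-pulse for every nonempty $S$.*

*Proof.* For $S=\{i\}$, give one positive input. For extended coupling, cancel its current with a second input.

We also need a train $\mu_i$ that makes $y_{\{i\}}$ a *bump*. By this we mean that $y_{\{i\}}$ is positive on an interval and zero outside it, with no current left over. For infinitesimally short coupling, a positive input followed by a suitable negative one achieves this. For extended coupling, the input-free solution with $y_{\{i\}}(s)=0$ and $I_{\{i\}}(s)=1$ is

$$G(t,s)=\int_s^t\exp\Big(\int_u^tF'(v(u'))\,du'\Big)\,e^{-(u-s)/\tau_{\rm s}}\,du .$$

It has the sign of $t-s$. For times $r_1<r_2<r_3$, use $G(t,r_1)$ on $[r_1,r_2]$. On $[r_2,r_3]$, use the multiple of $G(t,r_3)$ that matches it at $r_2$. The current jumps at the three times are the required weights.

We now use induction on $|S|$. Write $S=R\cup\{i\}$ with $i\notin R$ and $R$ nonempty, and divide the subinterval into three parts.

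In the first part, apply an $R$-pulse. Afterwards only $y_R$ is nonzero.

In the second part, apply a bump in $y_{\{i\}}$. The components $y_B$ with $\emptyset\ne B\subsetneq R$ stay zero. So do the corresponding $y_{B\cup\{i\}}$, because each partition in their equations has a block contained in $B$. For $y_S$, only the partition $\{R,\{i\}\}$ contributes. Hence

$$\dot y_R=F'(v)\,y_R,\qquad \frac{d}{dt}\frac{y_S}{y_R}=F''(v)\,y_{\{i\}} .$$

Since $F''(v)$ has constant sign, exactly $y_R$ and $y_S$ are nonzero at the end of this part.

In the third part, apply an $R$-pulse scaled by $c$. Now $y_{\{i\}}=0$ throughout. By induction on $|B|$, all $y_B$ with $i\in B\subsetneq S$ stay zero, because each partition has a smaller block containing $i$. For the same reason $\dot y_S=F'(v)y_S$, so $y_S$ stays nonzero. The components with $B\subsetneq R$ do not depend on $y_R$ and end at zero. The final value of $y_R$ is an affine function of $c$ with nonzero slope. Choose $c$ so that it vanishes. ∎

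### D. Exact collapse onto two voltages

Place one $S$-pulse for each nonempty $S$ in disjoint subintervals of $J$, and scale it by $c_S$. Let $Y(c)=(y_S(r))_S$. For $c=0$, each pulse starts and ends with all components zero, so $Y(0)=0$.

Suppose that only one $c_S$ is nonzero. At the end of the $S$-pulse, $y_S$ equals $c_S$ times a nonzero constant, and all other components vanish. From then on, the components with $B\not\supseteq S$ evolve as for $c=0$, because they form a closed subsystem of (S6). The component $y_S$ differs from its evolution for $c=0$ by a solution of $\dot y=F'(v)y$.

Thus $\partial Y_B/\partial c_S(0)$ vanishes unless $B\supseteq S$, and it is nonzero for $B=S$. If the sets are ordered by size, the Jacobian $DY(0)$ is triangular and invertible.

Next we pass from derivatives to finite inputs. For uniform $z\in\{\pm1\}^k$, write $z^S=\prod_{i\in S}z_i$. For small $h\neq0$, define

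$$Y_S(c,h)=h^{-|S|}\,\mathbb E_z\big[z^S\,V(r;hz)\big]=\mathbb E_\zeta\big[(\partial_SV)(r;h\zeta)\big].$$

The $\zeta_i$ are independent, uniform on $[-1,1]$ for $i\in S$ and uniform on $\{\pm1\}$ otherwise. The second equality is the fundamental theorem of calculus in each variable $i\in S$. It shows that $Y(c,h)$ extends smoothly to a neighborhood of $(0,0)$, with $Y(c,0)=Y(c)$. If the neighborhood is small, no spike occurs up to time $r$.

By the implicit function theorem, $Y(c,h)=Z$ has a solution $c$ in this neighborhood for all sufficiently small $h$ and $Z$. Fix such an $h>0$. Then choose $\eta>0$ so small that

$$Z_S=\eta\,h^{-|S|}\,\mathbb E_z\big[z^SP(z)\big]$$

is admissible. For the resulting $c$, the functions $V(r;hz)$ and $\eta P(z)$ have the same nonconstant Fourier coefficients. We absorb $h$ into the trains. For some constant $V_*$, the input $\mu_0+\sum_iz_i\mu_i$ then yields

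$$V(r)=V_*+\eta P(z),\qquad I(r)=0\qquad\text{for all }z . \tag{S7}$$

### E. Readout and proof of Theorem 2

Add to $\mu_0$ an input of large weight $A$ at time $r$. Along both trajectories in (S7), we then have $F(V)+I\ge\max\{1,F(V)\}$ until the first spike. By (1) and dominated convergence, both spike times tend to $r$ as $A\to\infty$. We may thus assume that both are below $T/2$.

The two spike times differ. To see this, regard time as a function of voltage,

$$\frac{dt}{dV}=\frac1{F(V)+I(t)} .$$

The right-hand side is Lipschitz in $t$ with constant $\sup|\dot I|/\max\{1,F(V)\}^2$, where the supremum is over $t>r$. This constant is integrable up to $V=\infty$. By Grönwall's inequality, two solutions that differ at a finite voltage still differ at infinity.

The trajectory with $P=1$ therefore spikes strictly first, at a time $t_*$. The same equation shows that $t_*$ is continuous in $A$. Since $t_*>r$ and $t_*\to r$, we can choose $A$ so that $t_*$ lies in the prescribed dense set.

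Shortly after $t_*$, one trajectory has spiked once and the other has not spiked. Both voltages are finite and below some level $V_1$. We add inhibition to $\mu_0$ from this time on. For extended coupling, one sufficiently strong input ensures $F(V_1)+I<0$ until $T$. For infinitesimally short coupling, inputs of weight $-1$ at spacings below $1/(1+\max_{[V_1,V_1+1]}|F|)$ keep both voltages below $V_1+1$. In either case no further spike occurs. ∎

### F. Proof of Theorem 3

Apply Theorem 2 with rational times. Let $u_1,\dots,u_K$ be the input times, and let $m_{ij}$ be the weight, possibly zero, of $\mu_i$ at $u_j$. None of these numbers depends on $n$.

Given signs $\beta_{il}$ with $1\le i\le k$ and $1\le l\le n$, define a teacher with $N=K(kn+1)$ inputs. Input $(0,j)$ has weight $m_{0j}$, and input $(i,j,l)$ has weight $m_{ij}\beta_{il}$. A tuple $\mathbf l=(l_1,\dots,l_k)$ defines the pattern in which the inputs $(0,j)$ and $(i,j,l_i)$ spike at $u_j$, for all $i$ and $j$. The total input is $\mu_0+\sum_i\beta_{il_i}\mu_i$. The output train is therefore $\{t_*\}$ if $P(\beta_{1l_1},\dots,\beta_{kl_k})=1$ and empty otherwise.

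*(a)* We follow the reduction scheme of Ref. [13]. Suppose that a learner as in the statement runs in time $O(N^d)$, with an integer $d\ge1$. Take $k$ and $P$ from the assumption for $s=d+1$, and set $\beta_{il}=\beta_l$. The largest weight magnitude, the spike times and the number of spikes per trial do not depend on $n$. The running time is thus $O(n^d)$.

A distinguisher can convert each labeled tuple into an input pattern and an output train without knowing $\beta$. It performs $\lceil10/\gamma^2\rceil$ runs of the learner on disjoint data and tests each run on one fresh tuple. A run that exceeds the time bound is stopped and predicts $0$. For large $n$, the $n^s$ tuples suffice. The distinguisher accepts if at least a fraction $1/2+\gamma/2$ of the predictions is correct.

For pseudorandom labels and any fixed $\beta$, the predictions are independently correct with probability at least $1/2+\gamma$. For random labels, they are independently correct with probability $1/2$. By Hoeffding's inequality, the advantage is at least $1-2e^{-5}>1/3$. This contradicts the assumption.

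*(b)* We use the standard orthogonality argument for parities [15]. Let $P(z)=(1+z_1\cdots z_k)/2$. Let the $\beta_{il}$ be independent fair signs, and let $\mathbf l$ be uniform on $\{1,\dots,n\}^k$. The output train is determined by $\chi_{\mathbf l}=\prod_i\beta_{il_i}$. Every query thus has the form $g_0(\mathbf l)+g_1(\mathbf l)\chi_{\mathbf l}$ with $|g_1|\le1$.

As functions of $\beta$, the $\chi_{\mathbf l}$ are orthonormal. For any fixed $g_1$, it follows that

$$\mathbb E_\beta\big(\mathbb E_{\mathbf l}[g_1\chi_{\mathbf l}]\big)^2\le n^{-k},\qquad \Pr_\beta\big(|\mathbb E_{\mathbf l}[g_1\chi_{\mathbf l}]|>\xi\big)\le\frac1{\xi^2n^k}. \tag{S8}$$

Answer each query by $\mathbb E_{\mathbf l}[g_0]$ if this is valid, and by the true mean otherwise. Fix the learner's randomness and consider the run in which every answer is $\mathbb E_{\mathbf l}[g_0]$. Its $Q$ queries and its final $\pm1$-valued predictor do not depend on $\beta$. Apply (S8) to each of them. Except with probability $(Q+1)/(\xi^2n^k)$, this is the actual run and the predictor has correlation at most $\xi$ with $\chi_{\mathbf l}$. Its accuracy is then at most $(1+\xi)/2$. ∎

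## III. Tractable models

### A. LIFs with infinitesimally short coupling

For comparison, we spell out the linearity argument of Ref. [5] in this case. Let $\dot V=-V+I_0+\mu$ with rational $I_0$, initial and reset voltage $0$, and threshold $1$. At an input time, the threshold is tested after the jump.

Given a desired output train, impose resets at its spike times. The voltage is then affine in $w$. Call the input times, the desired output times and $T$ *events*. Between events the voltage is strictly monotone or constant. The neuron therefore produces the desired train exactly if the following conditions hold.

- Just before each event, $V\le1$.
- After any inputs at the event are added, $V\ge1$ if it is a desired output time, and $V<1$ otherwise.

If only the first spike is prescribed, later events are omitted. We represent times by rational values of $e^t$, a format that Theorem 2 also allows. The conditions then form a finite rational system of weak and strict linear inequalities, which is solvable in polynomial time.

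Whether $w$ reproduces a trial with at most $K$ events is decided by the signs of $2K$ affine functions. On $m$ trials, these functions have at most $(O(mK))^N$ sign patterns. The associated Vapnik–Chervonenkis dimension is thus $O(N\log(NK))$. By the standard bound for consistent learners [19], a number of trials polynomial in $N$, $K$ and $1/\epsilon$ suffices for any fitting weight vector to reproduce, with high probability, the teacher's entire output on all but a fraction $\epsilon$ of new patterns.

### B. Omitting one of the four properties

*Continuity.* The LIF above has properties 1–3.

*Causality.* Let $t_{\rm sp}=\psi(a+b)$, where $\psi:\mathbb R\to(0,T)$ is a continuous decreasing bijection with $\psi(0)>s_2$. Properties 1, 3 and 4 hold, and each trial is a linear equation.

*Responsiveness.* For $t_{\rm sp}=\psi(a)$, properties 1, 2 and 4 hold. Each trial is again a linear equation.

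*Summation.* Consider a non-leaky neuron with step currents, whose spike time is known to be continuous for positive weights (see, e.g., Ref. [20]). Add a constant drive and rectify each weight separately,

$$V(t)=\frac tT+\sum_i\max\{w_i,0\}\,\max\{t-t_i,0\},$$

with threshold $1$. The voltage increases with slope at least $1/T$, so the spike time is continuous in all weights. The neuron is causal and responsive, but simultaneous inputs of opposite sign no longer cancel. Each trial is one linear equation in the nonnegative variables $\max\{w_i,0\}$, so training is a linear program.
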